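# The Optimal Coverage Depth of Composite DNA at a Prescribed Decoding Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite DNA symbol is a mixture of bases, and every read reveals one sample of it. This paper studies the least expected number of reads needed to decode a strand of length $\ell$ with error probability $\epsilon$, when both the alphabet of $m$ mixtures and the stopping rule are optimized. For noiseless reads, $q\ge3$ bases, $m>q$ and $\epsilon\le1/100$, we determine this number up to a factor that depends only on $q$.

For the four DNA bases we also find the leading constants in two regimes. If $\ell$ and $m\ge7$ are fixed and $L=\ln(1/\epsilon)\to\infty$, the optimum is asymptotic to $cL/\ln^{(k-1)}L$. Here $\ln^{(j)}$ is the $j$-fold logarithm, $k$ is the least positive integer with $m\le3k(k+1)$, and $c\in\{1,2\}$ is explicit. If $\epsilon\to0$ and $m/(\log^*(1/\epsilon))^2\to\infty$, the optimum is asymptotic to $(2m/\pi^2)^{2/3}\big(\sqrt{\ln\ell}+\sqrt{\ln(\ell/\epsilon)}\big)^2$. For codes of fixed length and size, we find the order of the optimum as $\epsilon\to0$ over every nontrivial finite read channel.

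## I. Introduction

Composite DNA letters [1], [2] store more information in each synthesis cycle by writing a mixture of nucleotides at every position. The price is paid in sequencing, since a mixture can be identified only from repeated reads. The basic design question is how many reads an alphabet of $m$ mixtures must cost, and which mixtures attain this cost.

Cohen and Yaakobi [3] approached this question from two sides. First, they computed the expected number of reads, or *coverage depth*, of a strand whose symbols are uniform on $\omega$-subsets of the $q$ bases. Second, they fixed the number of reads $n$ and asked for the $m$ mixtures with the largest decoding probability. They treated $m\le q+1$, $m\ge\binom{n+q-1}{q-1}$ and $(m,q)=(4,2)$. They also showed that for $m\ge q$ nothing is lost by including all $q$ pure bases.

This work joins the two problems. We prescribe the error probability $\epsilon$ and minimize the coverage depth over all alphabets and all decoders. One might expect a depth proportional to $L=\ln(1/\epsilon)$ whenever error-free decoding is impossible. For $q\ge3$ this is false for every fixed $m$. For DNA with noiseless reads and a fixed strand length, the optimum as $\epsilon\to0$ is the following, up to a factor $1+o(1)$.

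| $m$ | 7–12 | 13–18 | 19–28 | 29–36 | 37–48 | 49–60 | … |
|---|---|---|---|---|---|---|---|
| depth | $\frac{L}{\ln L}$ | $\frac{2L}{\ln L}$ | $\frac{L}{\ln\ln L}$ | $\frac{2L}{\ln\ln L}$ | $\frac{L}{\ln\ln\ln L}$ | $\frac{2L}{\ln\ln\ln L}$ | … |

The alphabets that attain these values use trace amounts of bases on a tower of scales, and the thresholds are sizes of maximum antichains. In contrast with [3], an alphabet that contains all the pure bases loses an unbounded factor.

The main result, Theorem 2, gives the order of the optimum simultaneously in $m$, $\ell$ and $\epsilon$, for $m>q\ge3$ and $\epsilon\le1/100$. For large alphabets, the leading constant is given by the density of sphere packings. In that regime the usual DNA alphabets of uniform resolution need asymptotically at least $4.78$ times the optimal number of reads.

The coverage depth problem was introduced in [4], and was studied for prescribed combinatorial alphabets in [5], [6]. For a fixed number of reads, mixtures were optimized for mutual information in [7], and recent capacity bounds appear in [8]. Code sizes for the related permutation channel were studied in [9], [10]. Sequential tests between *given* distributions are classical [11], [12], and have been extended to parallel streams [13], [14]. In our problem the distributions are designed, and they approach the boundary of the simplex as $\epsilon\to0$, so asymptotics for fixed hypotheses do not apply.

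Several of our tools are standard. The decoder combines Hoeffding's divergence test [15] with Forney's erase-and-repeat scheme [16]. The square-root geometry used for large alphabets is the one behind Jeffreys' prior [17]. To our knowledge, the hierarchy of iterated logarithms and its relation to antichains are new.

As in [3], mixtures may have arbitrary real proportions, and reads are noiseless until Section VII. That section shows that the hierarchy survives erasures and deletions, but not a channel whose transition probabilities are all positive. We do not solve the exact fixed-$n$ problem of [3].

Section II defines the problem, and Section III reduces it to a packing problem. Section IV finds the order of the optimum, and Section V finds the leading constants. Section VI evaluates them for DNA. Section VII treats codes and noisy reads. Two combinatorial proofs are deferred to the appendices.

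## II. The Composite DNA Channel with Sequential Reads

Let $\Sigma_q=\{1,\dots,q\}$, with $q\ge2$. A *composite symbol* is a distribution $P=(P_x)_{x\in\Sigma_q}$, and an *alphabet* $\mathcal C$ is a finite set of at least two composite symbols. A *read* of a strand $s\in\mathcal C^\ell$ is a word in $\Sigma_q^\ell$ with independent entries, whose $i$-th entry has distribution $s_i$. Different reads are independent.

A *decoder* observes reads until a stopping time $\tau\ge1$ and outputs $\hat s$. It may use private randomness. The *coverage depth* of $\mathcal C$ is
$$N(\mathcal C)\triangleq\inf\max_{s\in\mathcal C^\ell}\mathbf E_s[\tau],$$
where the infimum is over decoders with $\mathbf P_s[\hat s\ne s]\le\epsilon$ for all $s$. Throughout, $0<\epsilon\le1/100$.

**Problem 1.** Given $q,m,\ell$ and $\epsilon$, find $N_q(m,\ell,\epsilon)\triangleq\inf_{|\mathcal C|=m}N(\mathcal C)$.

For $m\le q$ one read suffices, so the problem concerns $m>q$. The following example shows why trace amounts help.

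**Example 1.** Let $q=4$, $\ell=1$ and $p\le1/4$. Take the 12 permutations of $(1-p,p,0,0)$. Read until two different bases have appeared and one leads the other by at least $j=\lceil L/\ln\frac{1-p}{p}\rceil$ reads, and declare the leader to be the major base. The minor base ever leads by $j$ with probability $(p/(1-p))^j\le\epsilon$. The expected number of reads is $O(1/p+j)$, which is $O(L/\ln L)$ for $p=L^{-1/2}$ and large $L$.

We use the parameters
$$L=\ln(1/\epsilon),\qquad A=1+\ln\ell,\qquad B=A+L,\qquad r=B/A.$$
Let $r_0=r$ and $r_{j+1}=\max\{1,\ln r_j\}$. Denote by $\kappa$ the largest $k\ge1$ such that $k=1$ or $r_{k-1}\ge10$. Thus $r_\kappa<10$ and $\kappa=\log^*r+O(1)$, where $\log^*r$ counts the logarithms needed to bring $r$ down to at most 1.

We write $f\asymp g$ if $f/g$ lies between two positive constants. In non-asymptotic statements, all constants depend only on $q$. In limits, they may also depend on the quantities held fixed.

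The set of *level vectors of height $k$* is
$$\mathcal L_k\triangleq\{a\in\{0,\dots,k\}^q:\max_xa_x=k\},$$
ordered coordinatewise. The elements of $T(a)=\{x:a_x=k\}$ are the *tops* of $a$. Denote by $W_k$ the *width* of $\mathcal L_k$, that is, the largest size of an antichain in it.

The sequence $W_k$ is nondecreasing, and $W_1=\binom q{\lfloor q/2\rfloor}$ by Sperner's theorem. For $q=2$ we have $W_k=2$. For $q\ge3$ we have $W_k\asymp k^{q-2}$ (Appendix A), and we denote by $k(m)$ the least $k\ge1$ with $W_k\ge m$.

## III. Analysis of Sequential Decoders

Let $D$ denote relative entropy. Define the *separation* of a pair of symbols and of an alphabet by
$$\sigma_r(P,Q)\triangleq\inf_V\max\{rD(V\|P),\,D(V\|Q)\},\qquad \sigma_r(\mathcal C)\triangleq\min_{P\ne Q\in\mathcal C}\sigma_r(P,Q).$$
Here $V$ ranges over all distributions, and the minimum is over ordered pairs. Note that $\sigma_{r'}\ge\min\{1,r'/r\}\,\sigma_r$.

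If $|\mathcal C|>q$, two symbols give probability at least $1/q$ to the same base. Taking $V$ concentrated on this base gives
$$\sigma_r(\mathcal C)\le r\ln q.\tag{1}$$

The first lemma bounds the coverage depth by means of a single pair of symbols.

**Lemma 1.** Let $P\ne Q$ belong to $\mathcal C$, let $n\ge0$ be an integer, let $K>0$, and put
$$\beta=\sum_{z\in\Sigma_q^n}\min\{P^n(z),\,Q^n(z)/(K\epsilon)\}.$$
Then $N(\mathcal C)\ge(n+1)\big(1-\epsilon-2/K-(1-\beta)^{\ell/2}\big)$.

*Proof.* Fix a decoder. For $s\in\{P,Q\}^\ell$, let $G_s=\{\tau\le n,\ \hat s=s\}$ and $J(s)=\{i:s_i=P\}$. For $i\in J(s)$, let $s^i$ be $s$ with its $i$-th symbol changed to $Q$. Grouping terms by the transmitted strand gives
$$\sum_s\sum_{i\in J(s)}\mathbf P_{s^i}[G_s]\le2^\ell\epsilon.$$
At least half of the strands have $|J(s)|\ge\ell/2$. Hence one such strand satisfies $\sum_{i\in J(s)}\mathbf P_{s^i}[G_s]\le2\epsilon$.

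For $i\in J(s)$, let $Z_i\in\Sigma_q^n$ list the $i$-th entries of the first $n$ reads, and put
$$Y_i=\min\Big\{1,\frac{Q^n(Z_i)}{K\epsilon P^n(Z_i)}\Big\}.$$
Under $\mathbf P_s$ these variables are independent with mean $\beta$. A change of measure gives $\mathbf E_s[Y_i1_{G_s}]\le\mathbf P_{s^i}[G_s]/(K\epsilon)$. Since $1\le\sum_iY_i+\prod_i(1-Y_i)$, we obtain
$$\mathbf P_s[G_s]\le2/K+(1-\beta)^{\ell/2}.$$
The claim follows from $\mathbf P_s[\tau\le n]\le\epsilon+\mathbf P_s[G_s]$. ∎

Let $V$ be supported within the supports of both $P$ and $Q$. For $Z\sim V^n$, put $I_P=\ln\frac{V^n(Z)}{P^n(Z)}$ and $I_Q=\ln\frac{V^n(Z)}{Q^n(Z)}$. Then
$$\beta\ge\mathbf E\exp\big(-\max\{I_P,\ I_Q-L+\ln K\}\big).\tag{2}$$

This gives one uniform lower bound and one sharp lower bound. When proving an asymptotic lower bound we may pass to a subsequence, so we always assume that $\ell$ is constant or tends to infinity.

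**Lemma 2.**

(a) There is an absolute constant $c_0>0$ such that $N(\mathcal C)\ge c_0B/\sigma_r(\mathcal C)$.

(b) Fix $\delta\in(0,1)$, and consider a sequence of choices of $\epsilon,\ell,\mathcal C,P,Q,V,n$ with $\epsilon\to0$. Let $\alpha=(1-\delta)A$ if $\ell\to\infty$, and let $0\le\alpha=o(1)$ if $\ell$ is constant. If $I_P\le\alpha$ and $I_Q\le(1-\delta)B$ with probability tending to 1, then $N(\mathcal C)\ge(1-o(1))n$.

*Proof.* (a) Take any $P\ne Q$ and $V$ with $\mu=\max\{rD(V\|P),D(V\|Q)\}<\infty$. Let $n=\lfloor c_1B/\mu\rfloor$, where $c_1=800^{-2}$. Then $\mathbf EI_P\le c_1A$ and $\mathbf EI_Q\le c_1B$.

By $\ln t\le t-1$ and Pinsker's inequality,
$$\mathbf EI_P^-\le\sum_z(P^n(z)-V^n(z))^+\le\sqrt{\mathbf EI_P/2}.$$
Hence $\mathbf EI_P^+\le A/400$, and likewise $\mathbf EI_Q^+\le B/400$. By Markov's inequality, both $I_P\le A/20$ and $I_Q\le B/20$ hold with probability at least $0.9$.

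With $K=\epsilon^{-1/2}\ge10$, (2) gives $\beta\ge0.9e^{-A/20}\ge0.85/\ell$. Lemma 1 now yields
$$N(\mathcal C)\ge(n+1)(0.79-e^{-0.425})\ge c_1B/(10\mu).$$

(b) Take $K=\epsilon^{-\delta/2}$. On the stated event, eventually
$$I_Q-L+\ln K\le(1-\delta)A-\delta L/2\le\alpha.$$
Thus $\beta\ge(1-o(1))e^{-\alpha}$. It follows that $\ell\beta\to\infty$ if $\ell\to\infty$, and that $\beta\to1$ if $\ell$ is constant. Apply Lemma 1. ∎

Next we construct a matching decoder. We use Agrawal's inequality [18]: if $\hat V$ is the empirical distribution of $n$ samples from $P$, then $\mathbf E\,e^{\lambda nD(\hat V\|P)}\le(1-\lambda)^{1-q}$ for $0\le\lambda<1$. Therefore, for $0<\delta<1$,
$$\mathbf P[nD(\hat V\|P)\ge t]\le\delta^{1-q}e^{-(1-\delta)t}.\tag{3}$$

**Lemma 3.** Let $0<\delta\le1/2$, $g=q\ln(1/\delta)$ and $r'=(B+g)/(A+g)$. For every finite $\sigma$ with $0<\sigma\le\sigma_{r'}(\mathcal C)$,
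$$N(\mathcal C)\le\frac1{1-\delta}\Big\lceil\frac{B+g}{(1-\delta)\sigma}\Big\rceil.$$

*Proof.* Read in batches of $n=\lceil(B+g)/((1-\delta)\sigma)\rceil$ reads. At each position, *accept* $P$ if the empirical distribution $\hat V$ of the current batch satisfies $r'D(\hat V\|P)<\sigma$. In that case $D(\hat V\|Q)\ge\sigma$ for every other $Q\in\mathcal C$. Since $r'\ge1$, at most one symbol is accepted. Stop at the first batch in which every position accepts a symbol, and output these symbols.

By (3), a position fails to accept its true symbol with probability at most $\delta e^{-A}\le\delta/\ell$. It accepts a wrong symbol with probability at most $\delta e^{-B}\le\delta\epsilon/\ell$. So the expected number of batches is at most $1/(1-\delta)$, and the error probability is at most $\delta\epsilon/(1-\delta)\le\epsilon$. ∎

Note that $r/(1+g)\le r'\le r$. The next theorem completes the reduction.

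**Theorem 1.**

(a) Every alphabet satisfies $N(\mathcal C)\asymp1+B/\sigma_r(\mathcal C)$. If $|\mathcal C|>q$, then $N(\mathcal C)\asymp B/\sigma_r(\mathcal C)$.

(b) Fix $m>q$. If $\epsilon\to0$ and $r\to r_*<\infty$, then $N_q(m,\ell,\epsilon)\sim B/\Phi$, where $\Phi=\sup_{|\mathcal C|=m}\sigma_{r_*}(\mathcal C)$.

*Proof.* Part (a) follows from Lemma 2(a), Lemma 3 with $\delta=1/2$, and (1).

In (b) we have $A,B\to\infty$ and $r'\to r_*$, so Lemma 3 with small $\delta$ gives the upper bound. For the lower bound, take any sequence of alphabets and pass to a subsequence along which the $m$ symbols converge. Whether or not the limits are distinct, two of them, $\pi$ and $\pi'$, admit a fixed $V$ with
$$\max\{r_*D(V\|\pi),D(V\|\pi')\}\le(1+\delta)\Phi.$$
Let $P\to\pi$ and $Q\to\pi'$ be the corresponding symbols, and let $n=\lfloor(1-3\delta)B/\Phi\rfloor$. The means of $I_P$ and $I_Q$ are at most $(1-2\delta+o(1))A$ and $(1-2\delta+o(1))B$, and their variances are $O(A)$. Apply Chebyshev's inequality and Lemma 2(b), and let $\delta\to0$. ∎

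**Example 2.** The quantity $\sigma_1$ is the Chernoff information. In the binary alphabet $\{0,x,1-x,1\}$, neighboring symbols have separations $-\ln(1-x)$ and $-\ln(2\sqrt{x(1-x)})$. These agree at $x=1/5$, which is the limit found in [3].

## IV. Optimal Composite Alphabets

Write $D(V\|P)=\sum_x\psi(V_x,P_x)$, where $\psi(v,p)=v\ln(v/p)-v+p$. The inequality $\ln t\le t-1$ gives
$$(\sqrt v-\sqrt p)^2\le\psi(v,p)\le(v-p)^2/p.\tag{4}$$
For $\eta>0$, the *tower of scale $\eta$* is the sequence
$$p_0=0,\qquad p_j=\eta/r_{j-1}\quad(j\ge1).$$
The following lemma shows that one coordinate can separate two symbols.

**Lemma 4.** Let $P,Q$ be composite symbols and let $x\in\Sigma_q$.

(a) $\sigma_r(P,Q)\ge(\sqrt{P_x}-\sqrt{Q_x})^2/4$.

(b) If $P_x\ge p>0$ and $Q_x\le p'\le p/(2e)$, then $\sigma_r(P,Q)\ge\min\{\frac{rp}7,\ \frac p2\ln\frac p{2ep'}\}$.

(c) If $1\le j\le\kappa$, and $P_x\ge p_j$ and $Q_x\le p_{j-1}$ for the tower of scale $\eta$, then $\sigma_r(P,Q)\ge\eta/7$.

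*Proof.* Part (a) follows from (4) and $r\ge1$.

For (b), if $V_x\le P_x/2$, then $\psi(V_x,P_x)\ge P_x(1-\ln2)/2\ge p/7$. Otherwise,
$$\psi(V_x,Q_x)\ge V_x\ln\frac{V_x}{eQ_x}\ge\frac p2\ln\frac p{2ep'}.$$

For (c), apply (b) and note that $rp_j\ge\eta$. If $j=1$, the second term of the minimum is infinite. If $j\ge2$, then $r_{j-1}\ge10$ and $r_{j-2}=e^{r_{j-1}}$. The second term is then
$$\frac{\eta}{2r_{j-1}}\big(r_{j-1}-\ln(2er_{j-1})\big)\ge\frac\eta4.\qquad∎$$

We now turn antichains into alphabets.

**Lemma 5.** If $1\le k\le\kappa$, there is an alphabet of size $W_k$ with separation at least $r_{k-1}/(7q)$.

*Proof.* Use the tower of scale $r_{k-1}/q$, so that $p_k=1/q$. For each $a$ in a maximum antichain of $\mathcal L_k$, set $P^a_x=p_{a_x}$ for $x\notin T(a)$. Divide the remaining probability equally among the tops, so that each top gets at least $p_k$.

For distinct $a,b$ in the antichain, some $x$ has $a_x>b_x$. Lemma 4(c) applies to $(P^a,P^b)$ with $j=a_x$. ∎

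Conversely, a well-separated alphabet must come from an antichain.

**Lemma 6.** If $k\ge2$ and $|\mathcal C|>W_{k-1}$, then $\sigma_r(\mathcal C)=O(r_{k-1})$, uniformly in $k$.

*Proof.* Put $\rho=r_{k-1}$. Define the *level* of a probability $p$ as the number of $j\in\{1,\dots,k-1\}$ with $p\ge\rho/(qr_{j-1})$. A probability of level $j$ is at most $\rho/r_j$. If $j\ge1$, it is also at least $1/(qr_{j-1})$. Every probability that is at least $1/q$ has level $k-1$.

Each symbol thus gets a level vector in $\mathcal L_{k-1}$. Since $|\mathcal C|>W_{k-1}$, two distinct symbols $P,Q$ have level vectors $a\le b$. With $S=\{x:a_x\ge1\}$, we have
$$P(S)=\Omega(1),\qquad P_x=O(\rho/r_{a_x})\ \text{ for all }x,\qquad \ln(1/Q_x)=O(r_{a_x})\ \text{ for }x\in S.\tag{5}$$
The last estimate uses $\ln r_{j-1}\le r_j$ and $r_j\ge1$.

Let $V=P(\cdot\mid S)$. By (5), $1-P(S)=O(\rho/r)$, and hence
$$D(V\|P)=-\ln P(S)=O(\rho/r).$$
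Also by (5),
$$D(V\|Q)\le\sum_{x\in S}V_x\ln(1/Q_x)=O(\rho).\qquad∎$$

The tower runs out of levels at height $\kappa$. The next lemma counts the additional symbols that become available at smaller separation. It is proved in Appendix A.

**Lemma 7.** Let $q\ge3$. There are constants $c,C_1,u_0>0$ such that the following hold for every integer $u\ge1$.

(a) If $\sigma_r(\mathcal C)>C_1/u^2$, then $|\mathcal C|\le W_\kappa+O(u\kappa^{q-3}+u^{q-1})$. Moreover, for $0<\zeta<1/q$, only $O(\sqrt\zeta\,u^{q-1}+u^{q-2}+\kappa^{q-2})$ of its symbols have an entry smaller than $\zeta$.

(b) If $u\ge u_0$, there is an alphabet with separation at least $c/u^2$ and size at least $W_\kappa+c(u\kappa^{q-3}+u^{q-1})$.

We can now solve Problem 1 up to a constant factor.

**Theorem 2.** Let $m>q\ge3$, $\ell\ge1$ and $0<\epsilon\le1/100$. With constants that depend only on $q$,
$$N_q(m,\ell,\epsilon)\asymp\begin{cases}\dfrac{B}{r_{k(m)-1}},&m\le W_\kappa,\\[3mm] B\cdot\min\big\{\lceil h/\kappa^{q-3}\rceil,\ h^{1/(q-1)}\big\}^2,&h=m-W_\kappa>0.\end{cases}$$

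*Proof.* By Theorem 1(a), it suffices to find the order of the largest separation. Let $k=k(m)$. If $m\le W_\kappa$, then $k\le\kappa$, and Lemma 5 gives separation $\Omega(r_{k-1})$. The matching bound is Lemma 6 for $k\ge2$ and (1) for $k=1$.

Now let $h>0$, and denote the displayed minimum by $t\ge1$. Lemma 7(b), with $u=\lceil Ct\rceil$ and a large constant $C$, gives $m$ symbols with separation $\Omega(t^{-2})$.

Conversely, let an alphabet of size $m$ have separation $\sigma$. Lemma 6 gives $\sigma=O(r_\kappa)=O(1)$. Therefore $u=\lfloor\sqrt{C_1/\sigma}\rfloor+1$ is $O(\sigma^{-1/2})$. Lemma 7(a) gives $h=O(u\kappa^{q-3}+u^{q-1})$, so $t=O(u)$. Thus $\sigma=O(t^{-2})$. ∎

For $q<m\le W_1$ the theorem gives the order $1+\ln\ell$, which agrees with the depth of the subset alphabets in [3]. For $m\ge2W_\kappa$ it gives the order $m^{2/(q-1)}\ln(\ell/\epsilon)$. The following corollary identifies what is needed for a depth sublinear in $L$.

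**Corollary 1.** Fix $\ell$ and $m>q$, and let $\epsilon\to0$. If $q\ge3$, then $N_q(m,\ell,\epsilon)=o(L)$. In contrast, $\Omega(L)$ reads are necessary in each of the following cases:

1. The number of reads is fixed in advance.
2. The alphabet contains all $q$ pure bases.
3. The alphabet does not depend on $\epsilon$, and $m>W_1$.
4. $q=2$.

*Proof.* The first claim follows from Theorem 2, since $r$ and $\kappa$ tend to infinity.

In case 1, take the two symbols used for (1), and two strands that differ only by these symbols at one position. The distributions of their $n$ reads overlap in mass at least $q^{-n}$, so $2\epsilon\ge q^{-n}$.

In the other cases the separation is bounded, and Theorem 1(a) applies. In case 2, take a non-pure symbol $Q$, and let $V=P$ be its most likely base. In case 3, two symbols have nested supports, so $\sigma_r(P,Q)\le D(P\|Q)<\infty$. In case 4, apply Lemma 6 with $k$ so large that $r_{k-1}=1$. ∎

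## V. The Leading Constants

We first consider a fixed size $m>W_1$, so that $k=k(m)\ge2$. For $a\in\mathcal L_k$, define $\bar a\in\mathcal L_{k-1}$ by $\bar a_x=\min\{a_x,k-1\}$. Call $b\ne a$ a *rival* of $a$ if $\bar a\le\bar b$. Define
$$\varphi_q(m)\triangleq\max_{\mathcal A,(\pi_a)}\ \min_{\substack{a,b\in\mathcal A\\ b\text{ a rival of }a}}\pi_a\big(T(a)\setminus T(b)\big).$$
Here $\mathcal A\subseteq\mathcal L_k$ is an antichain of size $m$, and each $\pi_a$ is a distribution on $T(a)$.

Rival pairs exist because $m>W_{k-1}$. For each such pair, $T(a)\setminus T(b)$ is nonempty, since otherwise $a\le b$. Hence $1/q\le\varphi_q(m)\le1$. This number is computed by finitely many linear programs.

**Theorem 3.** Fix $q\ge3$ and $m>W_1$, and let $k=k(m)$. If $r\to\infty$, then
$$N_q(m,\ell,\epsilon)\sim\frac{B}{\varphi_q(m)\,\ln^{(k-1)}r}.$$

*Proof.* Write $\varphi=\varphi_q(m)$ and $\rho=r_{k-1}\to\infty$. Fix a small $\delta>0$.

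*Upper bound.* Take an optimal $\mathcal A$ and $(\pi_a)$, and mix each $\pi_a$ with the uniform distribution on $T(a)$, giving the latter weight $\delta$. Then $\pi_a$ is positive on $T(a)$, and every rival pair has value at least $(1-\delta)\varphi$.

Use the tower of scale $\rho^2$, for which $p_{k-1}=\rho^2e^{-\rho}\to0$. Set $P^a_x=p_{a_x}$ outside $T(a)$, and distribute the remaining probability in proportion to $\pi_a$.

If $b\ne a$ is not a rival of $a$, then $\bar a_x>\bar b_x$ for some $x$. Lemma 4(c) with $j=\bar a_x$ gives $\sigma_r(P^a,P^b)\ge\rho^2/7$.

Now let $b$ be a rival of $a$. Since $\varphi\le1$, it suffices to consider $V$ with $rD(V\|P^a)\le\rho$. Every positive entry of $P^a$ is at least $\rho^2/r$, so $\psi(V_x/P^a_x,1)\le1/\rho$ for these entries. Hence $V_x=(1+o(1))P^a_x$ uniformly, and
$$D(V\|P^b)\ge\sum_{x\in T(a)\setminus T(b)}V_x\ln\frac{V_x}{ep_{k-1}}\ge(1-\delta-o(1))\varphi\rho.$$

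So the separation is at least $(1-\delta-o(1))\varphi\rho$. Carry out this construction with the $r'$ of Lemma 3 in place of $r$. Since $\ln^{(k-1)}r'\sim\rho$ and $B+g\sim B$, that lemma gives the upper bound as $\delta\to0$.

*Lower bound.* Take any sequence of alphabets, and pass to a subsequence along which all symbols converge. Give an entry $P_x$ level $k$ if its limit is positive. Otherwise, let its level be the number of $j\in\{1,\dots,k-1\}$ with $P_x\ge1/r_{j-1}$. Along a further subsequence, all levels are constant.

We claim that there are distinct symbols $P\to\pi$ and $Q$, with level vectors $a,b\in\mathcal L_k$, such that
$$\bar a\le\bar b,\qquad\pi(T(a)\setminus T(b))\le\varphi.$$
If two symbols have $a\le b$, they qualify. Otherwise the level vectors form an antichain of size $m$, and the claim follows from the definition of $\varphi$.

Let $S=\{x:a_x\ge1\}$, $V=P(\cdot\mid S)$ and $n=\lfloor(1-2\delta)B/(\varphi\rho)\rfloor$. Since $1-P(S)\le q/r$,
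$$I_P=-n\ln P(S)=O(A/\rho)=o(A).$$

The variable $I_Q$ is at most a sum of $n$ independent copies of $Y=\ln(1/Q_X)$, where $X\sim V$. For $x\in S$ we have $0\le\ln(1/Q_x)\le r_{\bar a_x}\le\ln r$. The coordinates contribute to $\mathbf EY$ as follows:

- If $1\le a_x\le k-2$, then $P_x<1/r_{a_x}$, and the contribution is $O(1)$.
- If $a_x=k-1$, then $V_x\to0$, and the contribution is $o(\rho)$.
- If $x\in T(a)\cap T(b)$, then $Q_x$ has a positive limit, and the contribution is $O(1)$.
- The coordinates in $T(a)\setminus T(b)$ contribute at most $(\varphi+o(1))\rho$ in total.

The sum therefore has mean at most $(1-2\delta+o(1))B$. Its variance is at most $n\,\mathbf EY\ln r=O(B\ln r)$, which is $o(B^2)$ because $B\ge r$. By Chebyshev's inequality and Lemma 2(b), $N(\mathcal C)\ge(1-o(1))n$. Let $\delta\to0$. ∎

Next we consider large alphabets. The map $P\mapsto\sqrt P$ sends the composite symbols onto the nonnegative part of the unit sphere in $\mathbb R^q$. Let $v_j$ be the volume of the unit ball in $\mathbb R^j$, and let $\Delta_j$ be the largest density of a packing of equal balls in $\mathbb R^j$.

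We use the following case of the best-packing theorem in [19]. Let a compact subset of this sphere have surface measure $\mu>0$. Then, as $m\to\infty$, the largest possible minimum distance among $m$ of its points is asymptotic to $2\big(\Delta_{q-1}\mu/(v_{q-1}m)\big)^{1/(q-1)}$. For the whole nonnegative part, this expression is
$$d_m\triangleq2\Big(\frac{\Delta_{q-1}\,qv_q}{2^qv_{q-1}m}\Big)^{1/(q-1)}.$$

**Theorem 4.** Fix $q\ge3$. If $\epsilon\to0$ and $m/\kappa^{q-2}\to\infty$, with $\ell$ arbitrary, then
$$N_q(m,\ell,\epsilon)\sim\frac{(\sqrt A+\sqrt B)^2}{2d_m^2}.$$

*Proof.* Fix small $\zeta,\delta>0$. Suppose that the positive entries of $P$ are at least $\zeta$, that $V$ has the same support, and that $V-P\to0$. Taylor expansion gives
$$D(V\|P)=(2+o(1))\|\sqrt V-\sqrt P\|^2,\qquad\sum_xV_x\ln^2\frac{V_x}{P_x}=O(\|\sqrt V-\sqrt P\|^2).\tag{6}$$

*Upper bound.* Choose a best packing of $m$ points in $\{\sqrt P:\min_xP_x\ge\zeta\}$, and let $d\to0$ be its minimum distance. Suppose that two of its symbols and some $V$ satisfy
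$$\mu=\max\{rD(V\|P),D(V\|Q)\}\le2d^2.$$
By Pinsker's inequality, (6) applies to both divergences. The triangle inequality then gives $d\le(1+o(1))(1+r^{-1/2})\sqrt{\mu/2}$. Hence, uniformly in $r\ge1$,
$$\sigma_r(\mathcal C)\ge\frac{(2-o(1))d^2}{(1+r^{-1/2})^2}.$$
In Lemma 3 we have $(B+g)(1+r'^{-1/2})^2\sim(\sqrt A+\sqrt B)^2$. The upper bound follows on letting $\delta,\zeta\to0$.

*Lower bound.* By the upper bound, we may assume that $N(\mathcal C)=O(Bm^{2/(q-1)})$. By Lemma 2(a), Lemma 7(a) then applies with $u\asymp m^{1/(q-1)}$. Since $\kappa^{q-2}=o(m)$, only $(O(\sqrt\zeta)+o(1))m$ symbols have an entry below $\zeta$. Here the constant in $O(\sqrt\zeta)$ depends only on $q$. Two of the remaining symbols therefore satisfy
$$d=\|\sqrt P-\sqrt Q\|\le(1+O(\sqrt\zeta)+o(1))\,d_m.$$

Let $V=(1-\lambda)P+\lambda Q$, where $\lambda=\sqrt A/(\sqrt A+\sqrt B)$ if $\ell\to\infty$, and $\lambda=0$ if $\ell$ is constant. Put
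$$n=\Big\lfloor(1-2\delta)\frac{(\sqrt A+\sqrt B)^2}{2d^2}\Big\rfloor.$$
By (6), $I_Q$ has mean $(1-2\delta+o(1))B$ and variance $O(B)$. If $\ell\to\infty$, then $I_P$ has mean $(1-2\delta+o(1))A$ and variance $O(A)$. If $\ell$ is constant, then $I_P=0$. Chebyshev's inequality and Lemma 2(b) give
$$N(\mathcal C)\ge(1-2\delta-o(1))\frac{(\sqrt A+\sqrt B)^2}{2d^2}.\tag{7}$$
Let $\delta,\zeta\to0$. ∎

## VI. Results for the DNA Alphabet

For $q=4$, both combinatorial quantities can be found exactly. The proof of the next lemma is in Appendix B.

**Lemma 8.** For $q=4$ we have $W_k=3k(k+1)$. For $m\ge7$ and $k=k(m)$, we have $\varphi_4(m)=1$ if $m\le4\lceil3k^2/4\rceil$, and $\varphi_4(m)=1/2$ otherwise.

The *resolution-$R$ alphabet* of [1] consists of all $\binom{R+3}3$ mixtures whose entries are multiples of $1/R$.

**Theorem 5.** Let $q=4$.

(a) Fix $m\ge7$, and let $k$ be the least positive integer with $m\le3k(k+1)$. If $L/(1+\ln\ell)\to\infty$, then
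$$N_4(m,\ell,\epsilon)\sim\frac{c\,L}{\ln^{(k-1)}\big(L/(1+\ln\ell)\big)},\qquad c=\begin{cases}1,&m\le4\lceil3k^2/4\rceil,\\2,&\text{otherwise.}\end{cases}$$

(b) If $\epsilon\to0$ and $m/\kappa^2\to\infty$, then
$$N_4(m,\ell,\epsilon)\sim\Big(\frac{2m}{\pi^2}\Big)^{2/3}\Big(\sqrt{\ln\ell}+\sqrt{\ln(\ell/\epsilon)}\Big)^2.$$

(c) Under the assumptions of (b), with $m=\binom{R+3}3$, the depth of the resolution-$R$ alphabet exceeds the optimum by a factor of at least $\frac12(3\pi^2)^{2/3}-o(1)\approx4.785$.

*Proof.* Part (a) is Theorem 3 together with Lemma 8.

For (b), Hales's theorem [20] states that $\Delta_3=\pi/\sqrt{18}$. With $v_3=4\pi/3$ and $v_4=\pi^2/2$, we get $d_m^3=\pi^2/(2^{5/2}m)$. Hence $1/(2d_m^2)=(2m/\pi^2)^{2/3}$, and Theorem 4 applies.

For (c), take the two symbols $(i/R,1-i/R,0,0)$ with $i=\lfloor R/2\rfloor$ and $i=\lfloor R/2\rfloor+1$. They have a common support, on which their entries are bounded below, so the proof of (7) applies to them. Here $d\sim1/R\sim(6m)^{-1/3}$. Divide (7) by the expression in (b), and let $\delta\to0$. ∎

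**Example 3.** Let $p=(\ln r)^2/r$ and $r\to\infty$. The 12 permutations of $(1-p,p,0,0)$ form an asymptotically optimal alphabet of size 12. For $m=18$, one may take the 12 permutations of $(1-2p,p,p,0)$ together with the 6 permutations of $(\frac12,\frac12,0,0)$.

## VII. Codes and Noisy Reads

Finally, we allow coding across positions and errors in the reads. A *code* is any set of $M$ strands of $\ell$ composite symbols. Each read passes independently through a channel $H$ from $\Sigma_q^\ell$ to a finite set $\mathcal Y$. We assume that the rows of $H$ are not all equal, and we discard outputs that never occur. The reads of a strand $s$ then have the distribution
$$y\mapsto\sum_{z\in\Sigma_q^\ell}H(y|z)\prod_is_i(z_i).$$

**Problem 2.** Find the least worst-case expected number of reads $N^H(M,\epsilon)$, over all codes of size $M$ and all decoders with maximal error probability at most $\epsilon$.

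For $\mathbf a=(a^1,\dots,a^\ell)\in\mathcal L_k^\ell$, define the *output profile*
$$f_{\mathbf a}(y)=\max_{z:H(y|z)>0}\ \min_ia^i_{z_i}.$$
Call $k\ge1$ *feasible* if there are $M$ pairwise incomparable output profiles of height $k$.

**Theorem 6.** Fix $q,\ell,H$ and $M\ge2$, and let $\epsilon\to0$. If $k$ is the least feasible integer, then
$$N^H(M,\epsilon)=\Theta\big(L/\ln^{(k-1)}L\big),$$
where $\ln^{(0)}L=L$. If no integer is feasible, then $N^H(M,\epsilon)=\Theta(L)$.

*Proof.* The read distributions of a decodable code are distinct, so they form an alphabet over the base set $\mathcal Y$. Apply Theorem 1(a) to this alphabet with strand length 1, so that $r=B=1+L$. It remains to estimate the best separation. Let $H_{\min}$ be the least positive entry of $H$.

*Upper bound on the separation.* Let $k\ge2$ be any integer such that $k-1$ is not feasible, and put $\rho=r_{k-1}$. Assign levels to all entries of all strands as in Lemma 6. Two strands, with read distributions $P$ and $Q$, have profiles $f\le f'$.

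If $f(y)=j$, every word that can produce $y$ uses an entry of level at most $j$ in the first strand. Hence $P_y\le q^\ell\rho/r_j$. If also $j\ge1$, then $f'(y)\ge j$ gives $Q_y\ge H_{\min}(qr_{j-1})^{-\ell}$. The most likely word of the first strand shows that $P(\{f\ge1\})\ge q^{-\ell}$.

These are the estimates (5), so $\sigma_r(P,Q)=O(r_{k-1})$, uniformly in $k$.

*Construction.* Let $k$ be feasible and $\rho=r_{k-1}$. Build $M$ strands from $M$ incomparable profiles as in Lemma 5, but with $p_0=0$ and $p_j=(\rho/r_{j-1})^{1/\ell}/q$. For each ordered pair of strands, some $y$ has $j=f(y)>f'(y)$. Then
$$P_y\ge p\triangleq H_{\min}q^{-\ell}\rho/r_{j-1},\qquad Q_y\le p'\triangleq q^\ell p_{j-1}.$$
If $j=1$, then $p'=0$. Otherwise, $\ln(p/p')=(1/\ell-o(1))r_{j-1}$. In both cases Lemma 4(b) gives separation $\Omega(\rho)$. This proves the first claim; for $k=1$ the lower bound on the depth is simply $\tau\ge1$.

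If no integer is feasible, choose $k\ge2$ with $r_{k-1}=1$. The upper bound shows that every code has separation $O(1)$. On the other hand, the read distribution is a nonconstant continuous function on the connected set of strands. So there is a fixed code with $M$ distinct read distributions, and it has $\sigma_r\ge\sigma_1>0$. ∎

Suppose that every input word has an output that no other word can produce, as happens with independent erasures or deletions of probability less than 1. Then the profiles are ordered exactly as for noiseless reads, and the order of the depth is unchanged. If instead all entries of $H$ are positive, all profiles of a given height coincide, and the depth is $\Theta(L)$.

## Appendix A

We use the theorem of de Bruijn, Tengbergen and Kruyswijk [21]. Call a product of integer intervals a *box*, and rank its elements by their coordinate sum. The *center* of the box is the mean of its lowest and highest ranks. The theorem states that a box has a partition into chains of consecutive ranks, each symmetric about the center. In particular, every rank within $1/2$ of the center is a maximum antichain.

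Let $w_j(k)$ be the width of $\{0,\dots,k-1\}^j$. Then $w_0(k)=1$, and $k^{j-1}/j\le w_j(k)\le k^{j-1}$ for $j\ge1$. For $j\ge2$ and $s=\lfloor j(k-1)/2\rfloor$, inclusion–exclusion gives
$$w_j(k)=\sum_{0\le i\le s/k}(-1)^i\binom ji\binom{s-ik+j-1}{j-1}=\gamma_jk^{j-1}+O(k^{j-2})$$
for a constant $\gamma_j$, which is positive by the preceding bounds.

The vectors of $\mathcal L_k$ with a given set of $j$ tops form a copy of $\{0,\dots,k-1\}^{q-j}$. Vectors with different single tops are incomparable. Hence
$$qw_{q-1}(k)\le W_k\le\sum_{j\ge1}\binom qjw_{q-j}(k).$$
For $q\ge3$ and $\gamma=q\gamma_{q-1}$, it follows that
$$W_k=\gamma k^{q-2}+O(k^{q-3}),\qquad qw_{q-1}(k)=\gamma k^{q-2}+O(k^{q-3}).\tag{8}$$

*Proof of Lemma 7(a).* Put $\eta=1/(qu^2)$. Call an entry *large* if it is at least $\eta$, and *small* otherwise. The *level* of a small entry $P_x$ is the number of $j\in\{1,\dots,\kappa\}$ with $P_x\ge\eta/r_{j-1}$. A small entry of level $j$ is at most $10\eta/r_j$; for $j=\kappa$ this uses $r_\kappa<10$.

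The *class* of $P$ consists of the nonempty set $U$ of its large coordinates, together with the integers $\lceil u\sqrt{P_x}\rceil$ for $x\in U$.

Suppose that $P\ne Q$ have the same class, and that each small entry of $P$ has level at most that of the corresponding entry of $Q$. Let $S$ consist of $U$ and the coordinates of positive level in $P$, and let $V=P(\cdot\mid S)$. Then $P(S)\ge1/q$ and $1-P(S)\le q\eta/r$, so $rD(V\|P)\le q^2\eta$. Each term of $D(V\|Q)$ is also $O(\eta)$:

- If $x\notin S$, then $\psi(0,Q_x)=Q_x<\eta$.
- If $P_x$ is small of level $j\ge1$, then $V_x\le10q\eta/r_j$ and $V_x/Q_x\le qr_{j-1}$. Thus $\psi(V_x,Q_x)\le V_x\ln(qr_{j-1})+\eta=O(\eta)$.
- If $x\in U$, then $|\sqrt{P_x}-\sqrt{Q_x}|\le\sqrt{q\eta}$ and $0\le V_x-P_x\le q\eta$. Thus $|\sqrt{V_x}-\sqrt{Q_x}|\le2\sqrt{q\eta}$. Since $Q_x\ge\eta$, the upper bound in (4) gives $\psi(V_x,Q_x)=O(\eta)$.

So $\sigma_r(P,Q)\le C_1/u^2$ for a suitable $C_1$. Under the hypothesis of the lemma, a class with $|U|=j$ therefore contains at most $w_{q-j}(\kappa+1)$ symbols.

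It remains to count the classes. The numbers $z_x=u\sqrt{P_x}$ satisfy $u^2-1<\sum_{x\in U}z_x^2\le u^2$. If $|U|=1$, the ceiling must be $u$, so there are $q$ such classes. In general, the largest $z_x$ is at least $u/\sqrt q$, and the other ceilings determine its square within $O(u)$. They therefore leave $O(1)$ choices for its ceiling, and there are $O(u^{j-1})$ classes with $|U|=j$.

By (8),
$$|\mathcal C|\le qw_{q-1}(\kappa+1)+O\Big(\sum_{j=2}^{q-1}u^{j-1}\kappa^{q-1-j}+u^{q-1}\Big)\le W_\kappa+O(u\kappa^{q-3}+u^{q-1}).$$

The same count shows that $O(u^{q-2}+\kappa^{q-2})$ symbols have $|U|<q$. If $|U|=q$ and some entry is below $\zeta$, that entry is not the largest, and its ceiling has at most $u\sqrt\zeta+1$ values. So there are $O((u\sqrt\zeta+1)u^{q-2})$ such symbols. ∎

*Proof of Lemma 7(b).* Let $\eta=1/(8qu^2)$. Take $p_0,\dots,p_\kappa$ from the tower of scale $\eta$, and continue with $p_{\kappa+i}=(i+1)^2\eta$ for $1\le i<2u$. All these values are at most $1/(2q)$, and $\sqrt{p_j}-\sqrt{p_{j-1}}\ge\sqrt\eta$ for $j>\kappa$. We use two kinds of symbols.

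- *Corner symbols.* For each base $x$, take a maximum antichain in $\{0,\dots,\kappa+u-1\}^{\Sigma_q\setminus\{x\}}$. For each of its vectors $a$, put $p_{a_y}$ on every $y\ne x$, and the remaining probability on $x$.
- *Interior symbols.* Choose the first $q-1$ entries freely from $p_{\kappa+u},\dots,p_{\kappa+2u-1}$, and put the remaining probability on the last base.

In both cases the remaining probability exceeds $1/2$. For an ordered pair from the same corner, some $y$ has $a_y>b_y$. Lemma 4(c) applies if $a_y\le\kappa$, and Lemma 4(a) applies otherwise.

Every other pair has a coordinate at which the square roots differ by at least $\sqrt\eta$. For a symbol of corner $x$ and an interior symbol, any $y\notin\{x,q\}$ is such a coordinate. So the separation is at least $\eta/7$.

The size of the alphabet is $qw_{q-1}(\kappa+u)+u^{q-1}$. By (8),
$$qw_{q-1}(\kappa+u)-W_\kappa\ge(\gamma u-O(1))(\kappa+u)^{q-3},$$
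which is at least $\gamma u\kappa^{q-3}/2$ for $u\ge u_0$. ∎

## Appendix B

Consider a box whose three sides contain $n_1\le n_2\le n_3\le n_1+n_2$ integers. Its middle rank projects onto an $n_1\times n_2$ rectangle with two corner triangles removed. Its width is therefore
$$n_1n_2-\lfloor(n_1+n_2-n_3)^2/4\rfloor.\tag{9}$$

*Proof of Lemma 8.* We first find $W_k$. Partition $\mathcal L_k$ into four boxes according to the first top, and partition each box into symmetric chains. All four centers are at most $5k/2$.

If the highest rank in an antichain exceeds $5k/2$, replace each element of that rank by its predecessor in its chain. The result is an antichain of the same size. Hence some maximum antichain has all its ranks at most $5k/2$, and its vectors have at most two tops.

Let $F=\{0,\dots,k\}$ and $G=\{0,\dots,k-1\}$. The vectors with at most two tops are covered by the four disjoint boxes
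$$\{k\}\times G\times F\times F,\qquad F\times\{k\}\times G\times F,\qquad G\times F\times\{k\}\times G,\qquad G\times G\times F\times\{k\}.$$
Their centers are $(5k-1)/2$ and $(5k-2)/2$. The rank $s^*=\lfloor(5k-1)/2\rfloor$ is therefore a maximum antichain in all four boxes at once. By (9),
$$W_k=2\big(k(k+1)-\lfloor k^2/4\rfloor\big)+2\big(k^2-\lfloor(k-1)^2/4\rfloor\big)=3k(k+1).$$

We now find $\varphi_4(m)$. Put $w=w_3(k)=\lceil3k^2/4\rceil$. There is an antichain of $4w$ vectors with one top each, so $\varphi_4(m)=1$ for $m\le4w$. Vectors of rank $s^*$ have at most two tops, so uniform distributions $\pi_a$ always give $\varphi_4(m)\ge1/2$. It remains to show that $\varphi_4(m)>1/2$ implies $m\le4w$.

Take $\mathcal A$ and $(\pi_a)$ of value greater than $1/2$. For each $a$ with two tops, choose a top $x$ with $\pi_a(x)\ge1/2$. Then $x$ is not a top of any rival of $a$ in $\mathcal A$. Form $a'$ by lowering the other top to $k-1$. For all other vectors, let $a'=a$.

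Suppose that $a'\le b'$ for distinct $a,b\in\mathcal A$. Then $b$ is a rival of $a$, and $T(a')\subseteq T(b)$. If $a$ has two tops, this contradicts the choice of $x$. Otherwise $a=a'\le b$, which is also impossible. So the vectors $a'$ form an antichain of size $m$. None of them has two tops, and none has four because $m>1$.

Split the vectors with one top into four groups according to that top. Each group has size at most $w$. Suppose that the antichain contains a vector whose tops are all the bases except $y$. There is at most one such vector for each $y$. Every vector $b$ in a group other than that of $y$ must then have $b_y\ge1$. Each of these three groups lies in a $(k-1)\times k\times k$ box, whose width is at most $w-1$ by (9).

Thus one vector with three tops lowers the bound for three groups, and two or more lower it for all four groups. There are at most four such vectors, so $m\le4w$ in every case. ∎
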